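# A Structural Dichotomy for Joint Estimation of Gaussian Graphical Models from Many Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of Gaussian graphical models pools groups that share a network but have their own parameter values. Its promise is that many small groups can do the work of one large group. In this paper, we determine for which networks this is true. We consider multiple response regression with $p$ predictors, arbitrary group-specific coefficient and covariance matrices, and edges whose root mean square partial correlation is at least $\kappa$. We introduce a graph parameter, the pair width, and prove a dichotomy for every proper class of graphs closed under topological minors. If the pair width is at most $k$, then $p+4k+4$ observations per group suffice for every $\kappa$, and the number of groups needed is logarithmic in the number of responses. No condition on degrees or eigenvalues is imposed. If the pair width is unbounded, then the necessary and sufficient group size is $p+\Theta(\kappa^{-2})$, however many groups are available. Planar graphs fall in the second case, although their likelihood is bounded with $p+4$ observations. For graphs of treewidth at most $w$, the exact threshold is $p+w+1$. Pair width also governs the testing of a single edge in an arbitrary graph.

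**Keywords:** Covariance estimation; Graph minors; Heterogeneous data; Hubs; Multiple response; Sample complexity; Treewidth

## 1 Introduction

Gaussian graphical models are a standard tool for describing how response variables depend on each other after adjustment for predictors. Two responses are joined by an edge when the corresponding entry of the conditional inverse covariance matrix is nonzero. In many studies the sample is divided into groups, such as disease subtypes or individual patients. The groups may share a network while the signs and sizes of its edges vary. One then hopes to learn the network from all groups together, even if each is far too small to be analyzed alone.

Guo et al. [1] and Danaher et al. [2] proposed penalized likelihood methods that tie together the zero patterns of several groups. Lee et al. [3] developed this idea for multiple response regression and used it to compare gene networks in four subtypes of glioblastoma. Their theory lets the size of every group tend to infinity. They observed that the penalized likelihood can degenerate when the groups are small, and they asked about its behavior in high dimensions.

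Later work has quantified the benefit of pooling under regularity conditions [4, 5]. Ren et al. [6] tested edges assuming bounded eigenvalues and groups much larger than the maximum degree. Tran et al. [7], whose formulation is closest to ours, recovered the common graph assuming bounded eigenvalues and groups larger than three times the maximum degree. Zhang et al. [8] allowed very small groups, but modeled them as random perturbations of one common matrix. For a single group, Misra et al. [9] showed that eigenvalue conditions can be removed, with a sample size that depends on the degree and the edge strength.

These results leave a basic question open. For which networks can small group sizes be compensated by adding groups? This is an incidental parameter problem in the sense of Neyman and Scott [10], because each group brings its own unknown matrices. Degree conditions give no answer for networks with hubs. A natural guess is that pooling works once the likelihood of each group is bounded. With $p$ predictors, this happens with $p+w+1$ observations for graphs of treewidth $w$ [11], and with $p+4$ observations for all planar graphs [12]. See [13] for a recent survey.

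In this paper, we show that the guess is false and identify the correct criterion, which we call bounded pair width. Within any proper class of graphs closed under topological minors, there are only two possibilities. Either a fixed group size suffices for arbitrarily weak edges, or edges of strength $\kappa$ require groups of size of order $\kappa^{-2}$. The latter is the size at which a single group can already detect a given correlation $\kappa$. Treewidth is known to control the computational cost of inference in graphical models [14]. Here a local form of it controls what can be learned at all.

Our proofs use several earlier ideas. The edge statistic combines the hyper Wishart law [15] with integration by parts in the manner of Stein and Haff [16]. The screening steps adapt the min-max test of Wu et al. [17] and the likelihood score of Chow and Liu [18] and Srebro [19]. The lower bound uses the triangular lattice and the strong coupling limit from Colin de Verdière's work on eigenvalue multiplicities [20]. It also uses tangles [21] and rooted grid minors [22]. Pair width is related to the treewidth of a vertex set studied by Hodor et al. [23].

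Section 2 introduces the model and the methods, and Section 3 states the results. Section 4 summarizes the computation. Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Suppose that there are $G$ independent groups, each with $n$ observations of $m\ge2$ responses, and that

$$
\mathbf Y^{(g)}=\mathbf X^{(g)}\mathbf B^{(g)}+\mathbf e^{(g)},\qquad g=1,\dots,G. \tag{1}
$$

The design $\mathbf X^{(g)}$ is a fixed $n\times p$ matrix of rank $p\ge0$, and $\mathbf B^{(g)}$ is unrestricted. The rows of $\mathbf e^{(g)}$ are independent $N(0,\Sigma^{(g)})$ vectors. Write $\mathbf C^{(g)}=(\Sigma^{(g)})^{-1}=(c^{(g)}_{uv})$ and $\nu=n-p$. Projecting onto an orthonormal basis of the orthogonal complement of the design gives $\nu$ independent $N(0,\Sigma^{(g)})$ vectors, which we call residual vectors.

The *network* has an edge $uv$ whenever $c^{(g)}_{uv}\neq0$ for some $g$. It therefore includes both common edges and edges unique to some groups. We say that it has *strength* $\kappa\in(0,1)$ if every edge satisfies

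$$
\frac1G\sum_{g=1}^G(\rho^{(g)}_{uv})^2\ge\kappa^2,\qquad \rho_{uv}=-\frac{c_{uv}}{\sqrt{c_{uu}c_{vv}}}. \tag{2}
$$

For a class $\mathcal G$ of graphs, let $\nu^*(\mathcal G,\kappa)$ be the least $\nu$ such that, for every $m$, the network can be recovered with error probability tending to zero as $G\to\infty$. The convergence must be uniform over all parameters whose network lies in $\mathcal G$ and has strength $\kappa$.

We also consider a single edge $uv$ of a known graph $H$. Let $\mathcal L(H)$ be the space of symmetric matrices whose off-diagonal entries vanish outside $H$. Let $\nu^*(H;u,v)$ be the least $\nu$ such that, for every $\kappa$, the hypothesis that all $c_{uv}^{(g)}$ vanish can be tested consistently against (2) for this edge. Here consistency is uniform over all $\mathbf B^{(g)}$ and all positive definite $\mathbf C^{(g)}\in\mathcal L(H)$.

### 2.1 Pair Width

We use standard facts about tree decompositions [24]. A $k$-tree is built from a clique on $k+1$ vertices by repeatedly joining a new vertex to a clique on $k$ vertices. Every graph of treewidth $k$ is a spanning subgraph of a $k$-tree. We write $N(D)$ for the set of vertices outside $D$ that have a neighbor in $D$.

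Fix distinct vertices $u,v$ of $H$, adjacent or not. A vertex set $R\ni u,v$ is a *shield* for this pair if no component $D$ of $H-R$ has both $u$ and $v$ in $N(D)$. Let $H_R$ be the subgraph induced on $R$, with the edge $uv$ added and every $N(D)$ made into a clique. Define

$$
\tau(H;u,v)=\min_{R\text{ a shield}}\operatorname{tw}(H_R),\qquad \tau(H)=\max_{u\ne v}\tau(H;u,v).
$$

We call $\tau(H)$ the *pair width* of $H$. Integrating out the responses outside a shield leaves $c_{uv}$ unchanged, and $\tau(H;u,v)$ measures how simple the remaining model can be made. The whole vertex set is a shield, and so is the set consisting of $u$, $v$ and the neighbors of $u$. Hence

$$
\tau(H;u,v)\le1+\min\{\operatorname{tw}(H),\deg u,\deg v\}. \tag{3}
$$

### 2.2 Edge Statistic

Let $R$ be a shield with $|R|\le r$, and let $T\supseteq H_R$ be a $k$-tree on $R$. Take $k+1$ residual vectors from one group, and let $y_j\in\mathbb R^{k+1}$ be the resulting column for response $j$. For each maximal clique $K$ of $T$ containing $u$ and $v$, let $\tilde y_u,\tilde y_v$ be the residuals of $y_u,y_v$ after regression on the other columns of $K$. Put

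$$
x_{K,\pm}=\frac1{\tilde y_u^T\tilde y_v\pm\|\tilde y_u\|\,\|\tilde y_v\|},\qquad a_j=\sum_K\big(x_{K,+}^j+x_{K,-}^j\big),
$$

and define

$$
\phi=\frac{8a_3^2}{a_2^3}-\frac{6a_4+2a_1a_3}{a_2^2}+\frac{a_1^2}{4a_2}+\frac12. \tag{4}
$$

We will show that $\phi$ is bounded and that $E\phi=c_{uv}^2E(1/a_2)$ exactly. Thus the nuisance parameters cause no bias when the edge is absent, and edges of opposite signs do not cancel across groups. The *edge test* declares $uv$ present if the average $\bar\phi$ over the groups is at least $\lambda_r=2^{-12}r^{-5}\kappa^2$.

### 2.3 Model Selection

When the graph is unknown, we first estimate a supergraph. Let $\mathbf S^{(g)}$ be the sum of the outer products of the residual vectors. For a set $U$ of at most $\nu$ responses, define

$$
h(U)=\frac1G\sum_g\log\det\Sigma_U^{(g)},\qquad
\hat h(U)=\frac1G\sum_g\log\det\mathbf S_U^{(g)}-\sum_{j=0}^{|U|-1}E\log\chi^2_{\nu-j}.
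$$

For $u,v\notin U$, let

$$
I_{uv}(U)=h(U\cup\{u\})+h(U\cup\{v\})-h(U)-h(U\cup\{u,v\}),
$$

and define $\hat I_{uv}$ likewise from $\hat h$. The quantity $I_{uv}(U)$ is the group average of $-\log(1-\rho^2_{uv\mid U})$, where $\rho_{uv\mid U}$ is the partial correlation given $U$.

For networks of pair width at most $k$, set

$$
b=2k+2,\qquad \Delta=\lfloor(4k+4)/\kappa^2\rfloor,\qquad r=(\Delta+1)b,\qquad\delta=\kappa^2/(4r^2).
$$

Let $H^+$ consist of the pairs $uv$ for which

$$
\min_{|U|\le b}\ \max_{|U'|\le b-2}\hat I_{uv}(U\cup U')>\delta/2, \tag{5}
$$

where $U$ and $U'$ avoid $u$ and $v$. For each edge of $H^+$, find a shield $R$ in $H^+$ with $|R|\le r$ and $k'=\operatorname{tw}(H_R^+)<b$. Then apply the edge test with a $k'$-tree containing $H^+_R$. The estimator $\hat H$ consists of the edges for which such a shield exists and the test declares the edge present.

For networks of treewidth at most $w<m$, we use a variant that needs fewer observations. Let $\hat T$ minimize

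$$
\sum_{K}\hat h(K)-\sum_{K'}\hat h(K') \tag{6}
$$

over all $w$-trees on the $m$ responses. Here $K$ ranges over the maximal cliques and $K'$ over the separators of a clique tree. The estimator $\tilde H$ consists of the edges of $\hat T$ that pass the edge test with $T=\hat T$ and $r=m$.

## 3 Asymptotic Properties

In this section, the group size is fixed and the number of groups may be arbitrarily large. The letter $c$ denotes positive absolute constants. We begin with a single edge of an arbitrary graph.

**Theorem 1**—Let $uv$ be an edge of a graph $H$.

1. (Sufficiency) $\nu^*(H;u,v)\le\tau(H;u,v)+1$.
2. (Necessity) $\nu^*(H;u,v)\ge f(\tau(H;u,v))$, where $f$ is a universal function with $f(k)\to\infty$ as $k\to\infty$.
3. (Sharpness) If $H$ is chordal, then equality holds in part 1, and both sides equal the size of the largest clique containing $u$ and $v$.

By Theorem 1, a family of edges can be tested with bounded group size if and only if its widths are bounded. The next theorem shows that the graph need not be known in advance.

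**Theorem 2**—Suppose that the network $H$ has strength $\kappa$ and $\tau(H)\le k$. Let $\alpha\in(0,1)$. If

$$
n\ge p+4k+4\qquad\text{and}\qquad G\ge c\,(k/\kappa)^{32}\log(m/\alpha),
$$

then $P(\hat H=H)\ge1-\alpha$.

The required group size does not depend on $m$, on $\kappa$ or on the degrees. Neither requirement involves the eigenvalues of the covariance matrices. For bounded treewidth, we obtain the threshold exactly.

**Theorem 3**—Let $\mathcal T_w$ be the class of graphs of treewidth at most $w$, where $w\ge1$.

1. (Sufficiency) Suppose that the network $H\in\mathcal T_w$ has strength $\kappa$. If $n\ge p+w+1$ and $G\ge c\,m^{14}\kappa^{-4}\log(2/\alpha)$, then $P(\tilde H=H)\ge1-\alpha$. When $m\le w$, the estimator uses $m-1$ in place of $w$.
2. (Necessity) Suppose that $n\le p+w$, $m=w+1$ and $\kappa\le1/5$. For every $G\ge2$, every estimator has worst-case error probability at least $1/2$.

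In particular, $\nu^*(\mathcal T_w,\kappa)=w+1$ for all $\kappa\le1/5$.

We now state the main result. A class is *closed under topological minors* if it is closed under isomorphism, deletion of edges and vertices, and replacement of a vertex of degree two by an edge between its neighbors. The last two vertex operations correspond to conditioning on a response and to integrating out a response with two neighbors. All minor-closed classes have this property, as do classes defined by a degree bound.

**Theorem 4**—Suppose that $\mathcal G$ is closed under topological minors and does not contain all graphs. Let $k=\sup_{H\in\mathcal G}\tau(H)$.

1. (Bounded pair width) If $k<\infty$, then $\nu^*(\mathcal G,\kappa)\le4k+4$ for every $\kappa$.
2. (Unbounded pair width) If $k=\infty$, then there is a constant $c_{\mathcal G}$ such that
$$
\frac1{96\kappa^2}<\nu^*(\mathcal G,\kappa)\le\frac{c_{\mathcal G}}{\kappa^2}\qquad\text{for all }\kappa\le1/14 .
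$$
For such $\kappa$ and $\nu\le1/(96\kappa^2)$, there is an $m$ for which every estimator has worst-case error probability at least $1/2$ for every $G\ge2$.

No intermediate growth, such as $\log(1/\kappa)$ or $1/\kappa$, can occur in these classes.

## 4 Computational Algorithm

The estimator $\hat H$ uses the data only through small determinants and small regressions.

**Algorithm for the Pair Width Method**

Step 1 (Adjustment). Compute the residual vectors in each group.

Step 2 (Screening). Compute $\hat h(U)$ for $|U|\le4k+4$, and form $H^+$ by (5).

Step 3 (Shields). For each edge of $H^+$, find a shield and a $k'$-tree as in Section 2.3.

Step 4 (Testing). Average (4) over the groups, and keep the edge if the average is at least $\lambda_r$.

Step 2 evaluates $Gm^{O(k)}$ determinants. Step 3 is a search over sets of at most $r$ vertices. The running time is therefore polynomial in $m$ and $G$ for fixed $k$ and $\kappa$. We make no such claim for the minimization of (6).

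## 5 Examples

**Two hubs with common targets.** Let $u$ and $v$ each be adjacent to the remaining $m-2$ responses, with no edges among those. No set of fewer than $m-2$ responses separates the hubs. The usual partial correlation test of the edge $uv$ therefore needs $\nu\ge m$. However, the graph has treewidth two, so $\nu=3$ suffices by Theorem 3.

**One arbitrary hub.** Suppose that all vertices but one have degree at most $d$. The treewidth and the maximum degree can both be arbitrarily large. By (3), the pair width is at most $d+1$, so a bounded group size suffices.

**Two hubs on a planar lattice.** Let $\Lambda_t$ be the triangular lattice with vertices $(i,j)$, where $i\ge1$, $j\ge0$ and $i+j\le t$. Its edges are the sides of the triangles $\{(i,j),(i+1,j),(i,j+1)\}$. We call the vertices $(i,0)$ its base. Form $\Lambda_t^+$ by joining $u$ to the base, joining $v$ to the side formed by the vertices $(1,j)$, and adding the edge $uv$.

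This graph is planar, and all degrees other than those of $u$ and $v$ are at most six. Its likelihood is bounded with $\nu=4$ [12]. Nevertheless,

$$
\nu^*(\Lambda_t^+;u,v)=t+2 .
$$

The upper bound follows from Theorem 1, since the base together with $u$ and $v$ is a shield. The lower bound follows from Lemmas 2–4 in the Appendix, which show that the lattice can imitate a complete graph. Thus planar graphs fall under part 2 of Theorem 4, even if only two vertices may have degree above six.

## 6 Discussion

We have characterized when additional groups can substitute for additional observations within a group. For a single edge, the characterization covers all graphs. For network recovery, it covers all proper classes closed under topological minors. Sparsity and existence of the maximum likelihood estimator are not sufficient, and bounded degree is not necessary.

Our thresholds concern guarantees that are uniform over all covariance matrices. The lower bounds use matrices whose condition numbers grow with $G$. They do not exclude consistency under a fixed bound on the condition number. They do show that, below the threshold, the required number of groups must diverge with that bound.

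Several quantitative questions remain. We have not optimized the exponents in the bounds on $G$, and the function $f$ in Theorem 1 is inherited from a grid minor theorem. The exact threshold for the class of graphs of pair width at most $k$ lies between $k+1$ and $4k+4$ when $\kappa\le1/5$. Our procedures also take $\kappa$ and the width bound as known, and the identity behind (4) relies on Gaussian errors.

## References

1. Guo J, Levina E, Michailidis G, Zhu J. Joint estimation of multiple graphical models. Biometrika. 2011; 98:1–15.
2. Danaher P, Wang P, Witten DM. The joint graphical lasso for inverse covariance estimation across multiple classes. Journal of the Royal Statistical Society Series B. 2014; 76:373–397.
3. Lee W, Du Y, Sun W, Hayes DN, Liu Y. Multiple response regression for Gaussian mixture models with known labels. Statistical Analysis and Data Mining. 2012; 5(6). doi:10.1002/sam.11158.
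4. Honorio J, Jaakkola T, Samaras D. On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255.
5. Bhowal SR, Paul D, Basak GK, Das S. Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.
6. Ren Z, Kang Y, Fan Y, Lv J. Tuning-free heterogeneity pursuit in massive networks. arXiv:1606.03803.
7. Tran N, Abramenko O, Jung A. On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.
8. Zhang Q, Zheng Y, Honorio J. Meta learning for support recovery in high-dimensional precision matrix estimation. International Conference on Machine Learning. 2021.
9. Misra S, Vuffray M, Lokhov AY. Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886.
10. Neyman J, Scott EL. Consistent estimates based on partially consistent observations. Econometrica. 1948; 16:1–32.
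11. Buhl SL. On the existence of maximum likelihood estimators for graphical Gaussian models. Scandinavian Journal of Statistics. 1993; 20:263–270.
12. Gross E, Sullivant S. The maximum likelihood threshold of a graph. Bernoulli. 2018; 24:386–407.
13. Bernstein DI. Rigidity theory in statistical inference. arXiv:2601.10864.
14. Chandrasekaran V, Srebro N, Harsha P. Complexity of inference in graphical models. Uncertainty in Artificial Intelligence. 2008.
15. Dawid AP, Lauritzen SL. Hyper Markov laws in the statistical analysis of decomposable graphical models. The Annals of Statistics. 1993; 21:1272–1317.
16. Haff LR. An identity for the Wishart distribution with applications. Journal of Multivariate Analysis. 1979; 9:531–544.
17. Wu R, Srikant R, Ni J. Learning loosely connected Markov random fields. Stochastic Systems. 2013; 3:362–404.
18. Chow CK, Liu CN. Approximating discrete probability distributions with dependence trees. IEEE Transactions on Information Theory. 1968; 14:462–467.
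19. Srebro N. Maximum likelihood bounded tree-width Markov networks. Artificial Intelligence. 2003; 143:123–138.
20. Colin de Verdière Y. Multiplicities of eigenvalues and tree-width of graphs. Journal of Combinatorial Theory Series B. 1998; 74:121–146.
21. Robertson N, Seymour PD. Graph minors. X. Obstructions to tree-decomposition. Journal of Combinatorial Theory Series B. 1991; 52:153–190.
22. Marx D, Seymour P, Wollan P. Rooted grid minors. Journal of Combinatorial Theory Series B. 2017; 122:428–437.
23. Hodor J, La H, Micek P, Rambaud C. Quickly excluding an apex-forest. arXiv:2404.17306.
24. Diestel R. Graph Theory. 5th ed. Springer; 2017.
25. Lauritzen SL. Graphical Models. Oxford University Press; 1996.

## A Proof

### A.1 Proof of Theorem 1

#### A.1.1 Sufficiency

**Lemma 1**—In the setting of Section 2.2, let $\mathbf C\in\mathcal L(H)$ be positive definite. Then $|\phi|\le12r$ and

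$$
E\phi=c_{uv}^2E(1/a_2)\ge2^{-11}r^{-5}\rho_{uv}^2 .
$$

*Proof.* There are at most $r$ maximal cliques. Hence $|a_1|\le(2ra_2)^{1/2}$, $|a_3|\le a_2^{3/2}$ and $0\le a_4\le a_2^2$, which give $|\phi|\le12r$.

The responses in $R$ have inverse covariance matrix

$$
\Theta=\mathbf C_{RR}-\sum_D\mathbf C_{RD}\mathbf C_{DD}^{-1}\mathbf C_{DR},
$$

where $D$ ranges over the components of $H-R$. The term for $D$ is supported on $N(D)\times N(D)$. Since $R$ is a shield,

$$
\Theta\in\mathcal L(H_R),\qquad\Theta_{uv}=c_{uv}. \tag{7}
$$

Let $\mathbf S=(y_i^Ty_j)_{i,j\in R}$. Its entries on the diagonal and on the edges of $T$ have joint density proportional to

$$
\exp\{-\operatorname{tr}(\Theta\mathbf S)/2\}\prod_K(\det\mathbf S_K)^{-1/2}. \tag{8}
$$

The product is over all maximal cliques, and the support is the set where every $\mathbf S_K$ is positive definite.

To verify (8), note that the exponential factor is proportional to the density of the columns and involves only these entries. The first clique contributes the Wishart factor $(\det\mathbf S_K)^{-1/2}$. When a vertex $j$ is added to form a new clique $K$, the map $y_j\mapsto(y_i^Ty_j)_{i\in K}$ is two-to-one with Jacobian $2(\det\mathbf S_K)^{1/2}$. This gives the remaining factors.

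Condition on all these entries except $s=\mathbf S_{uv}$. For $K\ni u,v$, the norms $\|\tilde y_u\|$ and $\|\tilde y_v\|$ are then fixed, while $\tilde y_u^T\tilde y_v$ equals $s$ plus a constant. Also, $\det\mathbf S_K$ is a constant multiple of $|x_{K,+}x_{K,-}|^{-1}$. The conditional density of $s$ is therefore proportional to

$$
p_0(s)e^{-c_{uv}s},\qquad p_0=\prod_{K\ni u,v}|x_{K,+}x_{K,-}|^{1/2},
$$

on a bounded interval. At each endpoint, exactly one of the $x_{K,\pm}$ has a pole, since two would make the density nonintegrable. Consequently, near an endpoint, $p_0/a_2$ is a smooth function times the distance to that endpoint raised to the power $3/2$. Both $p_0/a_2$ and its derivative vanish there.

Each $x=x_{K,\pm}$ satisfies $dx/ds=-x^2$. Hence $a_j'=-ja_{j+1}$ and $p_0'/p_0=-a_1/2$. Differentiating twice shows that (4) equals $(p_0/a_2)''/p_0$. Two integrations by parts give

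$$
\int\phi\,p_0e^{-c_{uv}s}\,ds=c_{uv}^2\int a_2^{-1}p_0e^{-c_{uv}s}\,ds,
$$

which proves the identity.

For the inequality, write $W=\mathbf S_K^{-1}$. Then

$$
x_{K,+}^2+x_{K,-}^2=-\frac{d^2}{ds^2}\log\det\mathbf S_K=2(W_{uu}W_{vv}+W_{uv}^2)\le4W_{uu}W_{vv}.
$$

The variable $(\Sigma_K^{-1})_{uu}/W_{uu}$ has the $\chi_1^2$ distribution, and $(\Sigma_K^{-1})_{uu}\le c_{uu}$. The same holds for $v$. Since $P(\chi_1^2\le z)\le\sqrt z$, all of these at most $2r$ variables exceed $(4r)^{-2}$ with probability at least $1/2$. On this event, $a_2\le2^{10}r^5c_{uu}c_{vv}$. ∎

By Lemma 1, $E\bar\phi=0$ if the edge is absent in every group, and $E\bar\phi\ge2\lambda_r$ under (2). Hoeffding's inequality shows that the edge test errs with probability at most

$$
2\exp(-cG\kappa^4/r^{12}). \tag{9}
$$

Choosing a shield of minimum treewidth proves part 1.

#### A.1.2 Necessity

Call the edge $uv$ of $H$ *$\nu$-hidden* if, for every $\epsilon>0$, there are priors $\mu_0,\mu_1$ on the positive definite matrices in $\mathcal L(H)$ with two properties:

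- $\rho_{uv}=0$ under $\mu_0$, and $|\rho_{uv}|=1/2$ under $\mu_1$.
- The two mixture laws of $\nu$ residual vectors are within $\epsilon$ in total variation.

We may take the priors to have finite support, because a Gaussian law is continuous in total variation as a function of its inverse covariance matrix.

A hidden edge cannot be tested. To see this, draw $\mathbf C^{(g)}$ independently from $\mu_0$, or from $\mu_1$, in any chosen set of groups. Use one fixed matrix in the remaining groups. Give $(\mathbf X^{(g)T}\mathbf X^{(g)})^{1/2}\mathbf B^{(g)}$ independent $N(0,\sigma^2)$ entries.

Given $\mathbf C^{(g)}$, the fitted values are independent of the residual vectors. As $\sigma\to\infty$, the total variation distance between their laws under any two values of $\mathbf C^{(g)}$ tends to zero. The two laws of the full data are therefore within $G\epsilon+o(1)$. Since $\epsilon$ is arbitrary, every test has worst-case error probability at least $1/2$, for every $G$.

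**Lemma 2**—In the complete graph on $t+2$ vertices, where $t\ge0$, the edge $uv$ is $\nu$-hidden for all $\nu\le t+1$.

*Proof.* It suffices to take $\nu=t+1$. Let the other responses form a standard normal vector $z\in\mathbb R^t$. Let responses $u$ and $v$ be

$$
\beta_u^Tz+d_u\xi_u\qquad\text{and}\qquad\beta_v^Tz+d_v\xi_v .
$$

Here $(\xi_u,\xi_v)$ is independent of $z$ and standard bivariate normal, with correlation $\varrho\in\{0,1/2\}$. Then $|\rho_{uv}|=\varrho$. Draw all parameters independently, with $\beta_u,\beta_v\sim N(0,\sigma^2I)$, with fair signs for $d_u,d_v$, and with $\log|d_u|,\log|d_v|$ uniform on $[0,L]$.

Condition on the $(t+1)\times t$ data matrix of $z$, which has rank $t$. Consider the projections of columns $u$ and $v$ onto its column space. As $\sigma\to\infty$ with $L$ fixed, removing the noise terms from these projections changes the joint law by $o(1)$ in total variation.

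What remains to depend on $\varrho$ is the component orthogonal to that space. It is distributed as one copy of $(d_u\xi_u,d_v\xi_v)$. Its signs are uniform and independent of its magnitudes. The logarithms of its magnitudes are uniform on $[0,L]^2$, plus an independent shift whose law does not depend on $L$. As $L\to\infty$, this shift has vanishing effect in total variation. ∎

Suppose that $H$ and $H'$ both contain the edge $uv$. We say that $H$ *simulates* $H'$ if there are a positive semidefinite $\Omega\in\mathcal L(H)$ and a linear isomorphism $\Phi:\mathbb R^{V(H')}\to\ker\Omega$ such that:

- $\Phi$ maps the coordinate vectors of $u$ and $v$ to the coordinate vectors of $u$ and $v$.
- Every $\mathbf C'\in\mathcal L(H')$ equals $\Phi^T\Theta\Phi$ for some $\Theta\in\mathcal L(H)$.

**Lemma 3**—If $H$ simulates $H'$ and $uv$ is $\nu$-hidden in $H'$, then it is $\nu$-hidden in $H$.

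*Proof.* Let the columns of $\Psi$ be a basis of the range of $\Omega$ with $\Psi^T\Omega\Psi=I$. For each $\mathbf C'$ in the finite supports of the two priors, choose $\Theta$ as above and set $\mathbf C_\eta=\Theta+\eta^{-2}\Omega$. This matrix lies in $\mathcal L(H)$ and has the same $uu$, $uv$ and $vv$ entries as $\mathbf C'$.

The matrix $M_\eta=[\Phi,\ \eta\Psi]$ is invertible and does not depend on $\mathbf C'$. As $\eta\to0$,

$$
M_\eta^T\mathbf C_\eta M_\eta=
\begin{pmatrix}\mathbf C'&\eta\Phi^T\Theta\Psi\\ \eta\Psi^T\Theta\Phi&I+\eta^2\Psi^T\Theta\Psi\end{pmatrix}
\longrightarrow\begin{pmatrix}\mathbf C'&0\\0&I\end{pmatrix}.
$$

Thus $\mathbf C_\eta$ is positive definite for small $\eta$. After multiplication by $M_\eta^{-1}$, a sample from $\mathbf C_\eta$ converges in total variation to a sample from $\mathbf C'$ together with independent standard normal noise. The distance between the two new mixtures therefore converges to the distance between the original ones. ∎

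**Lemma 4**—The following simulations hold.

(a) A graph $H$ simulates every minor that retains the edge $uv$ and has $\{u\}$ and $\{v\}$ as branch sets.

(b) Let $H$ consist of $\Lambda_t$, the edge $uv$, and some edges from $u$ and $v$ to the base. Then $H$ simulates the graph in which $\Lambda_t$ is replaced by a clique on its base.

(c) The graph $\Lambda_t^+$ simulates the complete graph on $t+2$ vertices.

*Proof.* We describe $\Omega$ by its quadratic form. For (a), add $(y_i-y_j)^2$ over the edges within branch sets and $y_i^2$ over the deleted vertices. The kernel consists of the vectors that are constant on branch sets and zero elsewhere. Every monomial allowed in the minor is the restriction of a monomial allowed in $H$.

For (b) and (c), use

$$
\sum_{i+j<t}(y_{i,j+1}-y_{i,j}-y_{i+1,j})^2 .
$$

The kernel is parametrized by $y_u$, $y_v$ and the base values $z_1,\dots,z_t$, with

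$$
y_{i,j}=\sum_{l=0}^j\binom jl z_{i+l}.
$$

The square $y_{i,j}^2$ contains $z_iz_{i+j}$ with nonzero coefficient. All its other monomials $z_lz_{l'}$ have $|l-l'|<j$. By induction on $j$, these squares span all quadratic forms in $z$. Hence diagonal entries of $\Theta$ can produce any such form, which proves (b).

For (c), note in addition that $y_{1,0},\dots,y_{1,t-1}$ span all linear forms in $z$. The edges at $v$ therefore produce every product $y_vz_i$. ∎

We now recall the graph theory that is needed. A *separation* of a graph $F$ is a pair $(U_1,U_2)$ of sets covering $V(F)$, with no edge between $U_1\setminus U_2$ and $U_2\setminus U_1$. Its *order* is $|U_1\cap U_2|$. A *tangle* of order $q$ designates one side of each separation of order less than $q$ as *small*, in such a way that no three small sides induce subgraphs whose union is $F$. The *rank* of a vertex set is the least order of a separation whose small side contains it, or $q$ if there is none. We use two results.

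- **(T1)** This rank is the rank function of a matroid on $V(F)$ [21, Section 12].
- **(T2)** For every $j$ there is a $q_j$ with the following property. If $F$ has a tangle of order at least $q_j$, and $Z_0$ is a set of $j$ vertices of rank $j$, then $F$ has a $j\times j$ grid minor in which each branch set of the first column contains a vertex of $Z_0$ [22].

**Lemma 5**—For every $t\ge2$ there is a $k_t$ such that, if $\tau(H;u,v)>k_t$, then $H-uv$ contains a subgraph $H_0$ and a $u$–$v$ path $P$ with these properties:

- The interior of $P$ is disjoint from $H_0$.
- In $H_0$, the vertices $u$ and $v$ have degree $2t$, and all other degrees are between one and four.
- The edge $uv$ is $(t+1)$-hidden in $H_0+uv$.

*Proof.* Put $q=\max\{q_{4t+2},4t+2\}$ and $k_t=12q+1$. Let $F=H-\{u,v\}$, and let $N_u,N_v$ be the sets of neighbors of $u,v$ in $F$. Let $Q$ be a smallest set meeting all $N_u$–$N_v$ paths in $F$. By Menger's theorem, the vertices of $Q$ lie on $|Q|$ disjoint such paths, one on each.

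*Step 1.* We claim that some set $Z$ of $6q$ vertices of $F$ satisfies the following two conditions:

(i) There are $6q$ disjoint paths from $Z$ to $Q$.

(ii) Every separation of order less than $q$ has a side that omits fewer than $q$ vertices of $Z$.

Suppose not. We use a variant of the usual recursive construction of tree decompositions (compare [23]). We show that whenever $Z\subseteq U\subseteq V(F)$ and $|Z|\le6q$, there is a set $R$ with $Z\cup(Q\cap U)\subseteq R\subseteq U$ and the following property. The graph $F[R]$ has a tree decomposition with bags of size at most $12q$, in which $Z$ lies in a bag, and so does the neighborhood in $F[U]$ of each component of $F[U]-R$.

Use induction on $|U|$ and, for fixed $U$, downward induction on $|Z|$. If $Q\cap U\subseteq Z$, take $R=Z$. Otherwise, if $|Z|<6q$, add to $Z$ a vertex of $(Q\cap U)\setminus Z$. We may therefore assume $|Z|=6q$, so that (i) or (ii) fails.

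If (i) fails, Menger's theorem gives a separation $(U_1,U_2)$ of $F[U]$ of order less than $6q$, with $Z\subseteq U_1$ and $Q\cap U\subseteq U_2$. Then $U_2\ne U$. Apply the induction hypothesis to $U_1\cap U_2\subseteq U_2$. Attach the new bag $Z\cup(U_1\cap U_2)$ to a bag containing $U_1\cap U_2$.

If (ii) fails, restrict the offending separation to $U$, obtaining $(U_1,U_2)$. Each side omits at least $q$ vertices of $Z$. Hence $U_i\ne U$, and $Z_i=(Z\cap U_i)\cup(U_1\cap U_2)$ has fewer than $6q$ vertices. Apply the induction hypothesis to $Z_i\subseteq U_i$ for $i=1,2$. Join the bags containing $Z_1$ and $Z_2$ through the new bag $Z_1\cup Z_2$. This completes the induction.

Now take $U=V(F)$ and $Z=\emptyset$. Since $R\supseteq Q$, the set $R\cup\{u,v\}$ is a shield. Adding $u$ and $v$ to every bag gives $\tau(H;u,v)\le12q+1$, a contradiction.

*Step 2.* For a separation of order less than $q$, the side in (ii) is unique. Call the other side small. A small side contains fewer than $2q$ vertices of $Z$, so three small sides cannot cover $Z$. This defines a tangle of order $q$.

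Fix a small side. More than $4q$ vertices of $Z$ lie outside it, and fewer than $q$ of their paths to $Q$ meet the separator. Thus more than $3q$ vertices of $Q$ lie outside it. One of their $N_u$–$N_v$ paths avoids the separator and so lies entirely outside the small side. It follows that both $N_u$ and $N_v$ have rank $q$.

By (T1), we can choose $2t+1$ independent vertices in $N_u$ and extend them by $2t+1$ vertices of $N_v$ to an independent set $Z_0$. Call these the $u$-roots and the $v$-roots. By (T2), there is a grid minor of side $4t+2$ with exactly one root in each branch set of the first column.

*Step 3.* Some two consecutive branch sets of that column contain roots of different types. Route $P$ through these two sets, and discard them from the grid. Form $H_0$ from one edge for each remaining grid edge, the edges joining $u$ and $v$ to their remaining roots, and a minimal connecting tree in each remaining branch set. Each branch set has at most four outgoing edges, which gives the degree bounds.

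Merge each remaining cell of the first column with its neighbor in the second column. For each vertex $(i,j)$ of $\Lambda_{2t+1}$, merge the cells in rows $2i+j-1$ and $2i+j$ of column $j+2$. These sets form a $\Lambda_{2t+1}$ minor. Each base vertex receives at most two roots, so at least $t$ base vertices are adjacent to $u$, and at least $t$ are adjacent to $v$.

By Lemma 4(a) and (b), two successive simulations replace this lattice by a clique on its base. Choose $t$ neighbors of $u$ and $t$ neighbors of $v$ in the clique. Contract a matching between those chosen only for $u$ and those chosen only for $v$, and delete the unchosen vertices. The result is the complete graph on $t+2$ vertices. Lemmas 2, 3 and 4(a) finish the proof. ∎

If $uv$ is an edge of $H$ and $\tau(H;u,v)>k_t$, then $H$ contains $H_0+uv$. By Lemmas 3 and 4(a), the edge is $(t+1)$-hidden in $H$. Hence $\nu^*(H;u,v)\ge t+2$, which proves part 2.

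#### A.1.3 Sharpness

Let $H$ be chordal, and let $j$ be the size of its largest clique containing $u$ and $v$. Lemmas 2–4 give $\nu^*(H;u,v)\ge j$.

In a clique tree of $H$, the cliques containing both $u$ and $v$ form a subtree. Let $R$ be their union. The neighborhood of each component of $H-R$ lies in a separator between this subtree and a clique outside it. Such a separator cannot contain both $u$ and $v$. Thus $R$ is a shield and $\operatorname{tw}(H_R)=j-1$. Part 1 now gives equality. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Small Shields

We first bound the degrees. Let $J$ be an independent set of neighbors of $u$. Positive definiteness of the submatrix of $\mathbf C^{(g)}$ on $J\cup\{u\}$ gives $\sum_{j\in J}(\rho_{uj}^{(g)})^2<1$. Averaging over the groups and summing over color classes yields

$$
\deg u\le\chi(H)/\kappa^2, \tag{10}
$$

where $\chi(H)$ is the chromatic number.

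The graph $H$ has no $(k+2)$-connected subgraph. Suppose that $H_1$ were one. Take two of its vertices $u,v$ and a shield $R$ with $\operatorname{tw}(H_R)\le k$. Since $H_1$ has minimum degree above $k$, it is not contained in $R$, so it meets a component $D$ of $H-R$. The set $N(D)$ is a clique of $H_R$ and has at most $k+1$ vertices. It separates $D$ from $u$ or from $v$, a contradiction.

Mader's theorem states that a graph of average degree at least $4j$ has a $(j+1)$-connected subgraph [24, Theorem 1.4.3]. Every subgraph of $H$ therefore has a vertex of degree at most $4k+3$. Thus $\chi(H)\le4k+4$, and all degrees are at most $\Delta$.

Given a shield $R$ and a tree decomposition of $H_R$, we *extend* it to a tree decomposition of $H$ as follows. For each component $D$ of $H-R$, attach a leaf bag $D\cup N(D)$ to a bag containing $N(D)$.

**Lemma 6**—Every pair $u,v$ has a shield $R$ with $|R|\le r$ and $\operatorname{tw}(H_R)<b$.

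*Proof.* Take a shield $R_0$ and a tree decomposition of $H_{R_0}$ with bags of size at most $k+1$. Mark a bag containing $u$ and $v$. For each neighbor $j\ne v$ of $u$, mark a bag containing $j$ if $j\in R_0$, and a bag containing $N(D)$ if $j$ lies in a component $D$ of $H-R_0$. Also mark the nodes of degree at least three in the subtree spanned by these bags.

At most $2(\Delta+1)$ bags are marked, so their union $R$ has size at most $r$. Every $u$–$v$ path of length at least two has an interior vertex in $R$. Hence $R$ is a shield.

Extend the decomposition to $H$. Each component of its unmarked nodes is adjacent to at most two marked nodes. Replace that component by a single node, whose bag is the union of the adjacent marked bags. This bag contains every vertex of $R$ that occurred in the replaced component. Moreover, each component of $H-R$ occurs within only one replaced component, in which all its neighbors also occur. We obtain a tree decomposition of $H_R$ with bags of size at most $b$. ∎

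#### A.2.2 Screening

By Bartlett's decomposition, $G\{\hat h(U)-h(U)\}$ is a sum of $G|U|$ independent centered logarithms of chi-squared variables. Their cumulant generating functions have second derivatives bounded by an absolute constant on $[-1/4,1/4]$. For nonempty $U$ and $0<z\le1$, it follows that

$$
P\{|\hat h(U)-h(U)|\ge z\}\le2\exp(-cGz^2/|U|). \tag{11}
$$

Since $r\le36k^2/\kappa^2$, the hypothesis makes $G$ at least a large constant times $r^{14}\kappa^{-4}\log(m/\alpha)$. By (11), with probability at least $1-\alpha/2$, all errors with $|U|\le2b$ are smaller than $\delta/8$. We work on this event. Every $\hat I$ in (5) then has error smaller than $\delta/2$.

We first show that $H\subseteq H^+$. Fix an edge $uv$ and a set $U$ as in (5). Take $R$ from Lemma 6 and a chordal completion of $H_R$ with cliques of size at most $b$. The set $R\cup U$ is a shield. Joining each vertex of $U$ to all other vertices gives a chordal completion of $H_{R\cup U}$ with at most $r$ maximal cliques. By (7) and the inverse covariance formula for decomposable models [25, Section 5.3],

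$$
c_{uv}=\sum_{K\ni u,v}(\Sigma_K^{-1})_{uv}-\sum_{K'\ni u,v}(\Sigma_{K'}^{-1})_{uv}
$$

in every group, where $K$ ranges over maximal cliques and $K'$ over separators.

There are at most $2r$ terms, and their index sets do not depend on the group. Each index set has the form $\{u,v\}\cup U\cup U'$ with $|U'|\le b-2$. The corresponding term has absolute value at most $|\rho_{uv\mid U\cup U'}|\sqrt{c_{uu}c_{vv}}$. The Cauchy–Schwarz inequality and (2) give

$$
\kappa^2\le4r^2\max_{|U'|\le b-2}I_{uv}(U\cup U').
$$

The maximum is thus at least $\delta$, and (5) retains the edge.

Conversely, suppose that a set $U$ of at most $b$ other vertices separates two vertices in $H$. Then every superset of $U$ avoiding them also separates them, so (5) removes the pair.

Now fix an edge $uv$ of $H^+$ and take $R$ from Lemma 6. Extend to $H$ a tree decomposition of $H_R$ with bags of size at most $b$. Adjacent bags meet in at most $b$ vertices. Two vertices that share no bag are separated by one such intersection, which contains neither of them. Hence every edge of $H^+$ lies in a bag.

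It follows that $H^+-R$ has the same components as $H-R$, with the same neighborhoods. So $R$ is a shield in $H^+$, and $\operatorname{tw}(H_R^+)<b$. The shield search therefore succeeds for every edge of $H^+$.

#### A.2.3 Testing

Since $H\subseteq H^+$, any shield $R$ selected in $H^+$ is also a shield in $H$, and $H_R\subseteq H_R^+$. There are at most $m^r2^{r^2}$ choices of $(u,v,R,T)$ with $|R|\le r$. Apply (9) to each choice that satisfies the conditions of Lemma 1 for the true graph $H$. By a union bound, all these tests are correct with probability at least $1-\alpha/2$. This covers the data-dependent choices made by the algorithm, so $\hat H=H$ with probability at least $1-\alpha$. ∎

### A.3 Proof of Theorem 3

#### A.3.1 Sufficiency

For a $w$-tree $T$, let $h_T$ be the score (6) with $h$ in place of $\hat h$. Let $\Sigma_{[T]}$ be the covariance matrix that agrees with $\Sigma$ on the cliques of $T$ and has its inverse in $\mathcal L(T)$. The formulas for decomposable models [25, Section 5.3] give

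$$
h_T-\frac1G\sum_g\log\det\Sigma^{(g)}=\frac2G\sum_g\operatorname{KL}\big\{N(0,\Sigma^{(g)})\,\big\|\,N(0,\Sigma^{(g)}_{[T]})\big\}. \tag{12}
$$

This is zero if $T\supseteq H$, and such a $T$ exists.

Suppose instead that $T$ omits an edge $uv$ of $H$. Under $\Sigma_{[T]}$, responses $u$ and $v$ are independent given all others. By the chain rule, each divergence in (12) is at least the conditional mutual information $-\frac12\log\{1-(\rho_{uv}^{(g)})^2\}$. Hence (12) is at least $\kappa^2$.

By (11), with probability at least $1-\alpha/2$, all errors $|\hat h(U)-h(U)|$ with $|U|\le w+1$ are at most $\kappa^2/(5m)$. Each score has at most $2m$ terms, so $\hat T\supseteq H$ on this event.

Finally, apply (9) with $r=m$ to every $w$-tree $T\supseteq H$ and each of its edges. There are at most $m^22^{m^2}$ such tests, and all are correct with probability at least $1-\alpha/2$. This proves part 1.

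#### A.3.2 Necessity

Compare the complete graph on $w+1$ vertices with the same graph minus $uv$. Both lie in $\mathcal T_w$. Let $J$ be the set of the other vertices. In $\lfloor G/2\rfloor$ groups, use the inverse covariance matrix with quadratic form

$$
\sum_iy_i^2+\Big(y_u+\sum_{j\in J}y_j\Big)^2+\Big(y_v+\sum_{j\in J}y_j\Big)^2 .
$$

It has $\rho_{uv}=0$, and all other squared partial correlations are at least $1/6$. In the remaining groups, use $\mu_0$ or $\mu_1$ from Lemma 2 with $t=w-1$.

Each type of group makes up at least a third of the total. The two networks are therefore the two graphs above, and both have strength $1/5$. The argument at the start of Section A.1.2 shows that they cannot be distinguished. ∎

### A.4 Proof of Theorem 4

#### A.4.1 Upper Bounds

Part 1 follows from Theorem 2. For part 2, note that $\mathcal G$ excludes some complete graph as a topological minor. By another theorem of Mader, graphs that exclude a fixed topological minor have bounded average degree [24, Section 7.2]. Since $\mathcal G$ is closed under subgraphs, its chromatic numbers are bounded by a constant $\chi_{\mathcal G}$.

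By (10) and (3), a network in $\mathcal G$ of strength $\kappa$ has pair width at most $\chi_{\mathcal G}/\kappa^2+1$. Theorem 2 gives

$$
\nu^*(\mathcal G,\kappa)\le4\chi_{\mathcal G}/\kappa^2+8 .
$$

#### A.4.2 Lower Bound

Let $t=\lfloor1/(96\kappa^2)\rfloor$, so that $t\ge2$. Choose $H\in\mathcal G$ and $u,v$ with $\tau(H;u,v)>k_t$, and take $H_0$ and $P$ from Lemma 5. Then $H_0\in\mathcal G$. Replacing $P$ by a single edge shows that $H_0+uv\in\mathcal G$ as well. Let $m$ be the number of vertices of $H_0$.

Let $A$ be the adjacency matrix of $H_0$, and let $D$ be its diagonal degree matrix. In $\lfloor G/2\rfloor$ groups, use

$$
\mathbf C^\circ=I+\tfrac12D^{-1/2}AD^{-1/2}.
$$

This matrix is positive definite, because $\|D^{-1/2}AD^{-1/2}\|\le1$. It has $\rho_{uv}=0$, and each edge $ij$ of $H_0$ has

$$
\rho_{ij}^2=\frac1{4\deg i\,\deg j}\ge\frac1{32t}.
$$

In the remaining groups, use one of the two priors that hide $uv$ in $H_0+uv$.

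The network is $H_0$ under $\mu_0$ and $H_0+uv$ under $\mu_1$. In both cases, every edge has average squared partial correlation at least $1/(96t)\ge\kappa^2$. For $\nu\le t+1$, the two laws of the data can be made arbitrarily close in total variation. Every estimator therefore has worst-case error probability at least $1/2$ for every $G\ge2$, and

$$
\nu^*(\mathcal G,\kappa)\ge t+2>\frac1{96\kappa^2}.
$$

∎
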